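\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sstar}{\sigma_{\star}}
\newcommand{\tY}{\widetilde Y}
\newcommand{\bW}{\overline W}
\newcommand{\htop}{h^{\mathrm{top}}}
\DeclareMathOperator{\artanh}{artanh}

\title{Tangent Clipping: The Exact Range--Variance Frontier\\
of Unbiased Agent Evaluation in Imperfect-Information Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subtracting luck from a game's payoff makes the result less variable but allows
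it to be more extreme, and a finite-sample certificate pays for both. We ask how
much range an unbiased estimator must spend to keep its variance reduction, and
we find the exact worst-case answer. Suppose the corrected payoff may span $R$
times the raw range. For $R>2$, the constraint raises the minimum variance by a
factor of at most $\rho^{-2}$, where $\rho>0$ solves $\rho=\tanh((R-1)\rho)$.
This holds in every finite game, whatever its depth, and the factor cannot be
improved. For $R\le2$ no finite factor exists. With payoffs in $[-1,1]$ and
unconstrained variance $\sigma^2\to0$, the worst constrained variance is
asymptotic to $(3/4)^{1/3}\sigma^{4/3}$ at $R=2$ and tends to $(2-R)^2$ below
it. The frontier is attained by tangent clipping, which post-processes any
Action-Informed Value Assessment Tool (AIVAT) correction by solving one scalar
equation per correction node. Obtaining the same factor against all opponents at
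once, with no knowledge of the mean, costs exactly one more unit of $R$. In
particular, any value function yields an unbiased payoff bounded by four times
the raw bound, at a variance cost of at most $9.1\%$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Ranking game-playing agents takes many games because most of each payoff is
luck. AIVAT removes much of that luck with mean-zero corrections at the nodes
whose action probabilities the evaluator knows \citep{burch2018}. Li, Chen, and
Huang \citep{li2026} pair it with confidence sequences (CSs) and report a median
$54\times$ variance reduction in heads-up no-limit hold'em (HUNL). Their exact
certificate also needs a sure bound $B_Y$ on the corrected payoff, and its
half-width after $t$ hands is at least $4B_Y\log(2/\alpha)/t$.

The available bounds grow with the length of a hand. For raw payoffs bounded by
$B$, their general bound is $B+2K\|v\|_\infty$, where $K$ counts correction nodes
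and $v$ is the value function. Their structural bound for Leduc hold'em is $9B$.
They leave an analytic bound for HUNL open. In each case the estimator is chosen
first and its range is computed afterwards.

We instead treat range as a budget, and consider all unbiased estimators that fit
within it. This leads to three questions. Can a budget that ignores the depth of
the game preserve a given variance reduction? What is the best exchange rate
between range and variance? What remains possible when the budget is too small?

\textbf{First, every unbiased estimator can be clipped without bias.} Fix
$\rho\in(0,1)$ and $\gamma\in[0,1]$. Tangent clipping turns an unbiased estimator
into another whose values lie within $RB$ of a chosen center, where
\begin{equation}
\label{eq:frontier}
 R=1+\gamma+\frac{\artanh\rho}{\rho}.
\end{equation}
The variance grows by at most $\rho^{-2}$ against every opponent for which the
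mean payoff is within $\gamma B$ of the center (Theorem~\ref{thm:upper}). The
value function may be arbitrarily wrong, and $\gamma=1$ with center zero covers
all opponents.

\textbf{Second, this exchange rate is optimal.} For every $\rho$ and $\gamma$ and
every smaller $R$, there is a finite game in which no unbiased estimator with
that range has the guarantee (Theorem~\ref{thm:lower}). For $\gamma=0$ this holds
even when the estimator is tuned to the true opponent.

\textbf{Third, there is a phase transition at twice the raw range.} Above $R=2$,
the constrained variance is proportional to the unconstrained variance
$\sigma^2$. At $R=2$ it can be of order $\sigma^{4/3}$, and below $R=2$ it need
not vanish with $\sigma$. Theorem~\ref{thm:regimes} gives the leading constant in
each regime.

\paragraph{Contributions.}
\begin{itemize}
\item We determine the worst-case range--variance frontier \eqref{eq:frontier},
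  with matching constants, for every efficiency level and every degree of
  uncertainty about the mean.
\item We give an algorithm that attains it using only the quantities AIVAT
  already computes along the played hand.
\item We locate the threshold below which proportional variance reduction is
  impossible, and find the sharp asymptotics at and below it.
\end{itemize}

\section{Related Work}
\label{sec:related}

The problem comes from agent evaluation and the method from sharp martingale
inequalities. We know of no earlier determination of the frontier in either area.

\paragraph{Unbiased evaluation in games.}
\citet{zinkevich2006} describe all estimators that are unbiased under partly
known dynamics and identify the one of minimum variance. Our
Lemma~\ref{lem:rep} is their result in the form we need. Learned values
\citep{white2009}, imaginary observations \citep{bowling2008}, and AIVAT
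\citep{burch2018} are practical constructions in this class. \citet{kim2026}
show how a value function fitted to the evaluation data can mislead, and reduce
variance further at a possible cost in bias. These works optimize variance with
no constraint on range.

\paragraph{Certified stopping.}
Empirical-Bernstein confidence sequences (EB-CSs) adapt to variance but need a
bound on the observations \citep{howard2021,waudby2024}. The closest work to ours
is \citet{li2026}, who allow the value function to be learned from past hands and
show how the declared bound limits the resulting certificate. Their width floor
is what prompted our question.

\paragraph{Bounded versus unbiased estimators.}
In missing-data problems, \citet{robins2007} show that exact unbiasedness is
incompatible with staying inside the range of the observed outcomes. The case
$R=1$ of Theorem~\ref{thm:regimes} is an elementary conflict of the same kind.
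\citet{testa2025} clip the correction term of a doubly robust estimator to protect
against misspecification. Our clipping must preserve the mean exactly.

\paragraph{Martingale inequalities.}
With exact continuation values, the centered AIVAT payoff is a martingale
transform of a bounded variable. Sharp distributional estimates for such
transforms go back to \citet{burkholder1984}; see \citet{stolyarov2023} for recent
results. They describe a given transform, whereas we choose a second, bounded
martingale to stand in for the correction. The classical way to do that is to stop
the first one when it becomes large, as in Gundy's decomposition
\citep{gundy1968}, an approach that does not aim at best constants. We use
Burkholder's special-function method and the standard device of integrating
simpler special functions \citep{osekowski2012}. Following the tangents of a fixed
curve is the idea behind the Az\'ema--Yor martingales \citep{azema1979}.

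\section{Preliminaries}
\label{sec:prelim}

\subsection{Unbiased evaluation}

A hand is a path in a finite game tree. At a \emph{known node} $h$, belonging to
chance or to the evaluated agent, the action has a known law $p_h$. Actions of
probability zero at these nodes are deleted. The other nonterminal nodes belong to
the opponent, who has perfect recall and plays a behavioral strategy $\pi$. The
payoff $X$ is a function of the leaf with $|X|\le B$, and $\mu_\pi=\E_\pi X$.

An estimator $Y$ is a function of the leaf. It is \emph{unbiased} if
$\E_\pi Y=\mu_\pi$ for every $\pi$. Its \emph{range factor} is
$(\max Y-\min Y)/(2B)$. For a given game and opponent, $\sstar^2$ denotes the least
variance of an unbiased estimator. Randomized estimators need no separate
treatment, since averaging out the extra randomness increases neither range nor
variance.

\subsection{Luck processes}

A \emph{luck process} is a function $Z$ on the nodes such that
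\[
 Z(h)=\sum_a p_h(a)Z(ha)\ \text{ at known nodes},\qquad
 Z(ha)=Z(h)\ \text{ at opponent nodes}.
\]
It is a martingale against every opponent. We write $Z_0$ for its root value, and
$Z$ alone for its value at the leaf reached. Then $X-(Z-Z_0)$ is unbiased. The
AIVAT estimator of \citet{li2026}, with value function $v$ and enablement flags
$S_h\in\{0,1\}$, is the case
\begin{equation}
\label{eq:aivat}
 Z(ha)=Z(h)+S_h\Bigl(v(ha)-\sum_{a'}p_h(a')v(ha')\Bigr).
\end{equation}

\begin{lemma}[Representation, after \citet{zinkevich2006}]
\label{lem:rep}
Every game can be rewritten, with the same leaves, opponents, and leaf
distributions, so that each opponent information set is a single node. On such a
tree, every unbiased estimator equals $X-(Z-Z_0)$ for a luck process $Z$. The
variance $\sstar^2$ is attained by \eqref{eq:aivat} with $S_h\equiv1$ and $v$ the
continuation value under $\pi$.
\end{lemma}

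Statements about luck processes therefore cover all unbiased estimators,
including AIVAT with imaginary observations.

\subsection{The exact certificate}

Let $Y_t\in[-B_Y,B_Y]$ be adapted to $(\F_t)$ with $\E[Y_t\mid\F_{t-1}]=\mu$. Let
$\lambda_t\in(0,1/2]$ and $\widehat m_t\in[-B_Y,B_Y]$ be predictable. The EB-CS
theorem of \citet{waudby2024} says that, with probability at least $1-\alpha$, all
the intervals
\begin{equation}
\label{eq:eb}
 \frac{\sum_{s\le t}\lambda_sY_s}{\sum_{s\le t}\lambda_s}\ \pm\
 2B_Y\,\frac{\log\frac2\alpha+\sum_{s\le t}
 \bigl(\frac{Y_s-\widehat m_s}{2B_Y}\bigr)^2\bigl(-\log(1-\lambda_s)-\lambda_s\bigr)}
 {\sum_{s\le t}\lambda_s}
\end{equation}
contain $\mu$. We use this only in Section~\ref{sec:cert}.

\section{The Tangent-Clipping Protocol}
\label{sec:protocol}

Algorithm~\ref{alg:tc} runs a bounded luck process $W$ alongside $Z$. At each known
node it applies a soft clip to the possible next values of $Z$. This disturbs the
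mean, and the algorithm restores the mean by replacing part of the clipping curve
with one of its tangents.

Measure payoffs in units of $B$. Fix $\rho\in(0,1)$ and $\gamma\in[0,1]$, and put
\[
 L=L(\rho)=\frac{\artanh\rho}{\rho}=1+\frac{\rho^2}{3}+\frac{\rho^4}{5}+\cdots,
 \qquad b=1+\gamma,\qquad M=\gamma+L.
\]
For a slope $u\in[0,1]$, let $D(u)=1-\rho^2u^2$ and
\begin{equation}
\label{eq:curve}
 \eta(u)=\frac{\artanh\rho-\artanh(\rho u)}{\rho}-\frac{1-u}{D(u)},\qquad
 \xi(u)=\rho^2\Bigl(\eta(u)+\frac{(1-u)^2}{D(u)}\Bigr).
\end{equation}
Set $\zeta(u)=b+\xi(u)$ and define the line
\[
 \ell_u(z)=b+\eta(u)+u\,(z-\zeta(u)).
\]
The \emph{soft clip} $\omega$ is the odd function with
$\omega(z)=\min_u\ell_u(z)$ for $z\ge0$. It is the identity on $[-b,b]$, touches
$\ell_u$ at $\zeta(u)$, and levels off at $\pm M$. Define
\[
 T_u(z)=
 \begin{cases}
  \max\{\ell_u(z),\omega(z)\},& z\le\zeta(u),\\
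  \omega(z),& z\ge\zeta(u).
 \end{cases}
\]
Let $\mathcal T$ consist of the curves $T_u$ and their reflections
$z\mapsto-T_u(-z)$. This family is ordered pointwise and runs continuously from the
constant $-M$, through $\omega$, to the constant $M$
(Appendix~\ref{app:geometry}).

\begin{algorithm}[t]
\caption{Tangent clipping of one hand, in units of $B$}
\label{alg:tc}
\begin{algorithmic}[1]
\REQUIRE $\rho$, $\gamma$, a center $m\in[-1,1]$, and luck increments such as
 \eqref{eq:aivat}, all fixed before the hand
\STATE set $Z_0=W_0=m$
\FOR{each nonterminal node $h$ of the played hand, in order}
 \IF{$h$ is an opponent node}
  \STATE carry $Z$ and $W$ forward unchanged
 \ELSE
  \STATE compute $Z(ha)$ for all actions $a$
  \STATE find $T\in\mathcal T$ with $\sum_ap_h(a)\,T(Z(ha))=W(h)$
  \STATE set $W(ha)=T(Z(ha))$ and follow the action that was played
 \ENDIF
\ENDFOR
\ENSURE $\tY=X-(W-m)$
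\end{algorithmic}
\end{algorithm}

The equation for $T$ has a solution because $|W(h)|\le M$ by induction. It is
monotone, so bisection applies and the resulting values $W(ha)$ are unique. For the
increments \eqref{eq:aivat}, the algorithm runs on the original tree and needs no
further evaluations of $v$. If every $Z(ha)$ it examines lies in $[-b,b]$, it
returns the AIVAT payoff unchanged.

\section{Theory}
\label{sec:theory}

We state the guarantee, its converse, and the behavior under small range budgets,
in that order. Appendices~\ref{app:rep}--\ref{app:regimes} contain the proofs.

\subsection{Achievability: Tangent Clipping Suffices}

\begin{theorem}[Range and variance of tangent clipping]
\label{thm:upper}
Let $Y$ be an unbiased estimator in any finite game, written as $X-(Z-Z_0)$. Let
$\tY$ be its tangent clipping with parameters $\rho\in(0,1)$, $\gamma\in[0,1]$, and
center $m\in[-B,B]$.
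\begin{enumerate}
\item $\tY$ is unbiased and $|\tY-m|\le(1+\gamma+L(\rho))B$ at every leaf.
\item For every opponent $\pi$ and every $m'$ with $|m'-m|\le\gamma B$,
\[
 \E_\pi(\tY-m')^2\le\rho^{-2}\,\E_\pi(Y-m')^2,\qquad
 \E_\pi|\tY-m'|\le\E_\pi|Y-m'|.
\]
\item For every opponent $\pi$,
\[
 \Var_\pi\tY\le\rho^{-2}\,\Var_\pi Y
 +(\rho^{-2}-1)\bigl(|\mu_\pi-m|-\gamma B\bigr)_+^2.
\]
\end{enumerate}
\end{theorem}

\paragraph{Proof mechanism.}
The children of a known node all lie on one curve of the ordered family
$\mathcal T$, so they all lie on the same side of each fixed curve $T_r$. This
gives one supermartingale for each slope $r$. A mixture of these supermartingales
dominates the difference of squared errors at every leaf. The curve
\eqref{eq:curve} is chosen so that, along each tangent, the domination reduces to
completing a square.

\subsection{Can Any Estimator Do Better? A Matching Lower Bound}

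\begin{theorem}[Optimality of the frontier]
\label{thm:lower}
Let $\rho\in(0,1)$, $\gamma\in[0,1]$, and $1\le R<1+\gamma+L(\rho)$. There are a
finite game, opponents $\pi_+$ and $\pi_-$ with $|\mu_{\pi_\pm}|\le\gamma B$, and an
AIVAT estimator $Y$ with $\|v\|_\infty\le B$ such that every unbiased $Y'$ with
range factor at most $R$ satisfies
\[
 \Var_\pi Y'>\rho^{-2}\,\Var_\pi Y\qquad\text{for some }\pi\in\{\pi_+,\pi_-\}.
\]
If $\gamma=0$, one can take $\pi_+=\pi_-$.
\end{theorem}

\paragraph{Proof mechanism.}
The extremal game is a ladder. On each rung, chance may end the hand with a loss,
and then the opponent may concede. Every loss avoided is credited as luck, so the
ideal correction keeps growing while the payoff stays bounded. At the top the
opponent can choose either extreme payoff, which turns the accumulated correction
into range. A martingale that moves only at opponent nodes is orthogonal to every
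luck process, and it serves as a dual certificate against all estimators at once.

\begin{remark}[Unused actions are inessential]
In the one-opponent example, the admissible estimators form a compact set and the
inequality is strict. It therefore survives a small perturbation of the opponent
that gives every leaf positive probability. The range constraint is then an
almost-sure constraint under the true distribution.
\end{remark}

\subsection{Small Budgets: Three Regimes}

Define the worst constrained variance by
\[
 V(R,\sigma)=\sup\ \min\{\Var_\pi Y:\ Y\text{ unbiased with range factor at most }R\},
\]
where the supremum is over all finite games with $|X|\le B$ and all opponents with
$\sstar\le\sigma$.

\begin{theorem}[Phase transition at $R=2$]
\label{thm:regimes}
Fix $R\ge1$. As $\sigma\downarrow0$,
\[
 V(R,\sigma)=(1+o(1))\times
 \begin{cases}
  (2-R)^2B^2,&1\le R<2,\\[2pt]
  (3/4)^{1/3}\,B^{2/3}\sigma^{4/3},&R=2,\\[2pt]
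  \sigma^2/\rho_R^2,&R>2,
 \end{cases}
\]
where $\rho_R$ is the positive solution of $\rho=\tanh((R-1)\rho)$. For $R>2$, the
bound $V(R,\sigma)\le\sigma^2/\rho_R^2$ holds for every $\sigma$.
\end{theorem}

\paragraph{Proof mechanism.}
For the upper bounds we clip the minimum-variance estimator, shrink the correction
to fit the budget, and optimize over $\rho$. The absolute-error inequality of
Theorem~\ref{thm:upper} controls the cross term that shrinking creates. Ladders
give the lower bounds for $R\ge2$, and a single coin flip gives the one for $R<2$.

\section{Consequences for Exact Certification}
\label{sec:cert}

\begin{corollary}[A depth-free declared bound]
\label{cor:cert}
Suppose that, given $\F_{t-1}$, hand $t$ is drawn from the game against $\pi$. Let
$Y_t$ be its AIVAT payoff under an $\F_{t-1}$-measurable value function and
enablement rule. Clip it with $m=0$ and $\gamma=1$. Then \eqref{eq:eb}, applied to
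$\tY_t$ with $B_Y=(2+L(\rho))B$, is an exact $(1-\alpha)$ CS for $\mu_\pi$, and
\[
 \Var(\tY_t\mid\F_{t-1})\le\rho^{-2}\,\Var(Y_t\mid\F_{t-1}).
\]
\end{corollary}

This is Theorem~\ref{thm:upper} applied conditionally on $\F_{t-1}$, using
$|\mu_\pi|\le B$. It needs no bound on the value function or on the number of
correction nodes.

\begin{table}[ht]
\centering
\small
\begin{tabular}{@{}lccccc@{}}
\toprule
Range factor, centered at the mean ($\gamma=0$) & 2.1 & 2.5 & 3 & 4 & 5\\
Range factor, all opponents ($\gamma=1$) & 3.1 & 3.5 & 4 & 5 & 6\\
\midrule
Optimal variance factor $\rho^{-2}$ & 3.954 & 1.357 & 1.091 & 1.011 & 1.002\\
\bottomrule
\end{tabular}
\caption{The frontier \eqref{eq:frontier}. Variance factors are rounded upward.}
\label{tab:frontier}
\end{table}

In Leduc hold'em $B=13$. By Table~\ref{tab:frontier}, clipping replaces the bound
$117$ of \citet{li2026} by $52$ at a variance cost of at most $9.1\%$, or by $65$ at
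a cost of at most $1.1\%$. In HUNL with stacks of 200 big blinds, the corresponding
sure bounds are $800$ and $1000$ big blinds. They apply to the clipped stream, and
computing that stream requires the node-level kernels and values. A release that
contains these, together with $\rho$, $\gamma$, and $m$, lets a reader reproduce
each $\tY_t$.

\section{Discussion}
\label{sec:discussion}

The frontier is steep near the threshold and nearly flat soon after it. From the
defining equation,
\[
 \rho_R^{-2}\sim\frac1{3(R-2)}\quad(R\downarrow2),\qquad
 \rho_R^{-2}-1\sim4e^{-2(R-1)}\quad(R\to\infty).
\]
No finite budget is free in every game, but a small multiple of the raw range
recovers almost all of the variance reduction. The equation for $\rho_R$ is also
the Curie--Weiss equation for spontaneous magnetization at inverse temperature
$R-1$. We know of no structural reason for the coincidence.

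Clipping does not remove the width floor of \citet{li2026}. With $B_Y=800$ and
$\alpha=0.05$, the interval \eqref{eq:eb} still needs at least 11{,}800 hands to
reach a half-width of one big blind. Our results therefore do not certify their
asymptotic $74\times$ speedup at that precision. They show that the floor need not
grow with the depth of the game or with the errors of the value function.

\section{Conclusion}

To keep the variance of an unbiased estimator within a factor $\rho^{-2}$ in every
game, a range factor of $1+\gamma+\artanh(\rho)/\rho$ is necessary and sufficient.
The three terms pay for the raw payoff, for uncertainty about the mean, and for the
correction. Tangent clipping attains this bound one hand at a time.

\appendix

\section{Proof of the Representation Lemma}
\label{app:rep}

In all appendices $B=1$ and $\kappa=\rho^{-2}$.

\paragraph{Rewriting the tree.}
Let $p(h)$ be the product of the known action probabilities on the path to $h$. For
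an opponent information set $I$, let $p(I)=\sum_{h\in I}p(h)$. A \emph{sequence} $s$
is either empty, with $p(s)=1$, or a pair $(I,a)$, with $p(s)=p(I)$. Each node has a
last opponent sequence on its path, and by perfect recall this is the same for all
nodes of an information set.

In the new tree, each $I$ is an opponent node with children $(I,a)$. Each sequence
$s$ is a known node. Its children are the information sets and leaves $y$ whose last
opponent sequence is $s$, with probabilities $p(y)/p(s)$. These sum to one, because
after $s$ the original game passes through known nodes until it meets an opponent
node or a leaf. Along a path the ratios telescope. Hence each leaf $y$ has
probability $p(y)$ times the opponent's action probabilities, as it did before.

\paragraph{Unbiased estimators.}
Let $Y$ be unbiased on such a tree, and let $Z_\pi(h)$ be the expectation of $X-Y$
when play starts at $h$. Given $\pi$ and $\pi'$, change both to uniform play outside
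the subtree at $h$. They now reach $h$ with the same positive probability and agree
on all leaves outside that subtree. Both give $X-Y$ mean zero, so
$Z_\pi(h)=Z_{\pi'}(h)$. Call the common value $Z(h)$. It averages correctly at known
nodes, and $Z_0=0$. At an opponent node, an opponent who surely plays $a$ shows that
$Z(h)=Z(ha)$.

\paragraph{Minimum variance.}
Suppose $Q$ is a martingale under $\pi$ that changes only at opponent nodes, and $W$
is a luck process. At most one of them changes at each step, so $QW$ is a martingale
and
\begin{equation}
\label{eq:orth}
 \E_\pi[QW]=Q_0W_0.
\end{equation}
With $v$ the continuation value and $Z$ given by \eqref{eq:aivat}, the process
$v-(Z-Z_0)$ is such a $Q$. Its leaf value is the AIVAT payoff. Every other unbiased
estimator differs from it by a luck process, which is uncorrelated with it by
\eqref{eq:orth}. \qed

\section{Proofs for Tangent Clipping}
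\label{app:upper}

\subsection{Geometry of the curves}
\label{app:geometry}

From \eqref{eq:curve} we have $\xi(1)=\eta(1)=0$, $\eta(0)=L-1$, and
\begin{equation}
\label{eq:derivs}
 \xi'=-\frac{2\rho^2(1-u)}{D^2},\qquad \eta'=u\xi',\qquad
 \partial_u\ell_u(z)=z-\zeta(u).
\end{equation}
In particular $\ell_1(z)=z$, $\ell_0\equiv M$, and $\zeta$ decreases strictly to
$\zeta(1)=b$. Define $u^*(z)$ to be $1$ for $z\le b$, the solution of $\zeta(u)=z$
for $b\le z\le\zeta(0)$, and $0$ for larger $z$. Then $u\mapsto\ell_u(z)$ decreases
on $[0,u^*(z)]$ and increases on $[u^*(z),1]$.

It follows that $\omega(z)=z$ on $[-b,b]$ and $\omega=\min_u\ell_u$ on
$[-b,\infty)$. So $\omega$ is concave on $[-b,\infty)$ and, being odd, convex on
$(-\infty,b]$. For $z\ge b$ we have $b\le\omega(z)\le\min\{z,M\}$. Moreover,
\[
 T_u(z)=\ell_{\min\{u,u^*(z)\}}(z)\quad(z\ge-b),\qquad
 T_u(z)=\max\{\ell_u(z),\omega(z)\}\quad(z\le b).
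\]
Thus $T_u(z)$ is continuous and nonincreasing in $u$, with $T_0\equiv M$ and
$T_1=\omega$. This proves the properties of $\mathcal T$ used in
Section~\ref{sec:protocol}. Algorithm~\ref{alg:tc} therefore defines a luck process
$W$ with $|W|\le M$, which proves Part 1 of Theorem~\ref{thm:upper}.

\subsection{One supermartingale for each slope}

For $r\in[0,1]$, put
\[
 \psi_r(z)=(\ell_r(z)-\omega(z))\,\mathbf 1\{z\ge\zeta(r)\},\qquad
 U_r(z,w)=(w-T_r(z))_+-\psi_r(z).
\]

\begin{lemma}
\label{lem:super}
For every $r$ and $\pi$, $\E_\pi U_r(Z,W)\le0$ and $\E_\pi U_r(-Z,-W)\le0$.
\end{lemma}

\begin{proof}
On $[\zeta(r),\infty)$, the function $\ell_r-\omega$ is convex and nonnegative, and
it vanishes at the left endpoint. Hence $\psi_r$ is convex. The function
$G_r=T_r+\psi_r$ equals $\ell_r$ on $[-b,\infty)$ and $\max\{\ell_r,\omega\}$ on
$(-\infty,b]$. It is convex on these two overlapping intervals, hence on
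$\mathbb R$. So
\[
 U_r(z,w)=\max\{\,w-G_r(z),\ -\psi_r(z)\,\}
\]
is a maximum of two concave functions of $(z,w)$.

At a known node, the children satisfy $W(ha)=T(Z(ha))$ for a single
$T\in\mathcal T$. Either $T\ge T_r$ everywhere or $T\le T_r$ everywhere. Hence the
same concave function attains the maximum at all children. By Jensen's inequality,
its average over the children is at most its value at $(Z(h),W(h))$, which is at most
$U_r(Z(h),W(h))$. Nothing changes at an opponent node. So $U_r(Z,W)$ is a
supermartingale, and it starts at $U_r(m,m)=0$. The second claim follows because
$\mathcal T$ is closed under reflection.
\end{proof}

\subsection{The inequality along a tangent}

Define
\[
 q(u)=\eta(u)+\frac{2(1-u)}{D(u)},\qquad
 d(u)=\frac{2(1-\rho^2u)}{D(u)}\in(0,2],\qquad
 \Lambda_u(z)=\int_u^1q(r)(\zeta(r)-z)\,dr.
\]
Direct calculation gives $q(1)=0$ and
\begin{equation}
\label{eq:q}
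 q'=-\frac{2(1-\rho^2u)}{D^2}<0,\qquad
 \ell_u(\zeta(u)-d(u))=b-2+q(u).
\end{equation}
By \eqref{eq:derivs}, $(\kappa\xi-u\eta)'=\kappa D\xi'-\eta=-q$. So $\Lambda_u$ is
affine in $z$ with slope $-\int_u^1q=-(\kappa\xi-u\eta)\le0$. Also
\[
 \frac{d}{du}\,2\Lambda_u(\zeta(u))=-2(\kappa\xi-u\eta)\xi'=(\eta^2-\kappa\xi^2)'.
\]
Both $\Lambda_u(\zeta(u))$ and $\eta^2-\kappa\xi^2$ vanish at $u=1$. Therefore, for
all real $e$,
\begin{equation}
\label{eq:Lambda}
 2\Lambda_u(\zeta(u)-e)=\eta^2-\kappa\xi^2+2e(\kappa\xi-u\eta).
\end{equation}
Now write $x=b-y$ and $z=\zeta(u)-e$. Then $\ell_u(z)-x=\eta+y-ue$ and
$z-x=\xi+y-e$. Expand the squares, use $\kappa\xi-\eta=(1-u)^2/D$ from
\eqref{eq:curve}, and complete the square in $e$:
\begin{align}
 2\Lambda_u(z)-(x-\ell_u(z))^2+\kappa(x-z)^2
 &=2y(\kappa\xi-\eta)-(y-ue)^2+\kappa(y-e)^2\notag\\
 &=\frac{(1-u)^2}{D}\,y(2-y)+\kappa D\Bigl(e-\frac{d(u)}2\,y\Bigr)^2.
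\label{eq:square}
\end{align}
This is nonnegative for $y\in[0,2]$. It vanishes at $(y,e)=(0,0)$ and
$(y,e)=(2,d(u))$.

\begin{lemma}
\label{lem:line}
For $s\ge0$, $x\in[b-2-s,\,b-s]$, $u\in[0,1]$, and $z\in\mathbb R$,
\[
 (x-\ell_u(z))^2-\kappa(x-z)^2\le2\Lambda_u(z)+2s(\ell_u(z)-z).
\]
\end{lemma}

\begin{proof}
Let $x'=x+s\in[b-2,b]$ and $f(z)=(x'-\ell_u(z))^2-(x'-z)^2$. The claim is equivalent
to
\[
 f(z)-(\kappa-1)(x-z)^2\le2\Lambda_u(z).
\]
Equation \eqref{eq:square} gives $f(z)-(\kappa-1)(x'-z)^2\le2\Lambda_u(z)$. For
$z\ge x'$ this suffices, since $(x-z)^2\ge(x'-z)^2$.

For $z<x'$, note that $f$ is concave. Also $f'(x')=2u(\ell_u(x')-x')\ge0$, because
$x'\le b$ implies $\ell_u(x')\ge\ell_1(x')=x'$. Hence
$f(z)\le f(x')\le2\Lambda_u(x')\le2\Lambda_u(z)$.
\end{proof}

\subsection{Majorization}

Fix $c\in[-\gamma,\gamma]$ and set $s_\pm=\gamma\mp c\ge0$. Let $\nu_\pm$ be the
positive measure on $[0,1]$ with density $-q'$ and an atom of mass $s_\pm$ at $1$, so
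that $\nu_\pm([u,1])=s_\pm+q(u)$. Define
\[
 \Psi(z,w)=\int U_r(z,w)\,\nu_+(dr)+\int U_r(-z,-w)\,\nu_-(dr).
\]

\begin{lemma}
\label{lem:major}
If $|x-c|\le1$, $z\in\mathbb R$, and $|w|\le M$, then
$(x-w)^2-\kappa(x-z)^2\le2\Psi(z,w)$.
\end{lemma}

\begin{proof}
The statement is invariant under negating $(x,z,w,c)$, so assume $w\ge\omega(z)$.
Then $-w\le\omega(-z)\le T_r(-z)$, and hence
\begin{equation}
\label{eq:mirror}
 U_r(-z,-w)=-\psi_r(-z).
\end{equation}
Note also that $[c-1,c+1]=[b-2-s_+,\,b-s_+]$.

\emph{Case 1: $z\ge-b$.} Here \eqref{eq:mirror} is zero. Choose $u\le u^*(z)$ with
$w=\ell_u(z)=T_u(z)$. For $r<u$ we have $T_r(z)\ge w$ and $z<\zeta(r)$, so
$U_r(z,w)=0$. For $r\ge u$ we have $T_r(z)\le w$, so by \eqref{eq:derivs},
\[
 U_r(z,w)=w-G_r(z)=\ell_u(z)-\ell_r(z)=\int_u^r(\zeta(y)-z)\,dy.
\]
Fubini's theorem gives
\[
 \Psi(z,w)=\int_u^1(\zeta(y)-z)(s_++q(y))\,dy=\Lambda_u(z)+s_+(\ell_u(z)-z),
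\]
and Lemma~\ref{lem:line} applies.

\emph{Case 2: $z<-b$.} At $w=\omega(z)$, the claim is Case 1 for the negated
variables. It remains to compare right derivatives in $w$ on $(\omega(z),M)$. Since
$\ell_1(z)=z\le\omega(z)$ and $\ell_0(z)=M$, we can choose $u$ with $w=\ell_u(z)$.
Then $T_r(z)\le w$ for all $r\ge u$. Since \eqref{eq:mirror} does not depend on $w$,
the right derivative of $2\Psi$ is at least $2(s_++q(u))$.

On the other hand, $z<-b\le b-2\le\zeta(u)-d(u)$. So \eqref{eq:q} gives
$w\le b-2+q(u)$, and the derivative of the left side satisfies
$2(w-x)\le2(s_++q(u))$. Both sides are locally Lipschitz in $w$, so integration
finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}, Parts 2 and 3}

Take $c=m-m'$ and $x=X+c$. Then $\tY-m'=x-W$ and $Y-m'=x-Z$.
Lemmas~\ref{lem:major} and~\ref{lem:super} give
\[
 \E_\pi(\tY-m')^2-\kappa\,\E_\pi(Y-m')^2\le2\,\E_\pi\Psi(Z,W)\le0.
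\]
For the absolute error, note that
$U_1(z,w)+U_1(-z,-w)=|w-\omega(z)|-|z-\omega(z)|$. So Lemma~\ref{lem:super} gives
$\E_\pi|W-\omega(Z)|\le\E_\pi|Z-\omega(Z)|$. Since $|x|\le b$, the point $\omega(Z)$
lies between $x$ and $Z$. Therefore
\[
 \E_\pi|x-W|\le\E_\pi|x-\omega(Z)|+\E_\pi|\omega(Z)-Z|=\E_\pi|x-Z|.
\]
For Part 3, take $m'$ to be the point of $[m-\gamma,m+\gamma]$ nearest to $\mu_\pi$,
and use that both estimators have mean $\mu_\pi$. \qed

\section{Proofs for the Lower Bound}
\label{app:lower}

\subsection{The ladder}

\begin{lemma}
\label{lem:ladder}
Let $\rho\in(0,1)$ and $\beta\in(0,1/2)$. There are a finite perfect-information game
with payoffs $\pm1$ and an opponent $\pi$ with $\mu_\pi>0$ such that:
\begin{enumerate}
\item some opponent node $\htop$ has two leaves as children, paying $1$ and $-1$, and
  is reached with probability $P\ge(1-\rho^2)^2\beta$;
\item every luck process $W$, with any root value, satisfies
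\[
 \E_\pi(X-W)^2\ge\kappa\sstar^2+4P\,(L-W(\htop))-(4+\rho^2)\beta^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Use the functions of Appendix~\ref{app:upper} with $b=1$. Let
$u_0=1-(1-\rho^2)\beta$ and $u_j=u_0(1-j/N)$ for $0\le j\le N$. A subscript $j$ on
$\zeta,\xi,\eta,q,d$ means evaluation at $u_j$. Constants in $O(\cdot)$ depend only
on $\rho$ and $\beta$.

\emph{Construction.} Each node carries labels $(Z,Q)$. Rung $j<N$ begins with a
chance node labeled $(\zeta_j,q_j)$. Its children are
\begin{itemize}
\item a \emph{losing leaf} with $X=-1$ and labels $(\zeta_j-d_j,\,q_j)$;
\item an opponent node with labels $(\zeta_{j+1},q_j)$, chosen with probability
  $d_j/(d_j+\zeta_{j+1}-\zeta_j)$.
\end{itemize}
The children of this opponent node are
\begin{itemize}
\item a leaf with $X=1$ and labels $(\zeta_{j+1},\eta_{j+1})$;
\item the first node of rung $j+1$, which $\pi$ chooses with probability
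  $(q_j-\eta_{j+1})/(q_{j+1}-\eta_{j+1})$.
\end{itemize}
The last number lies in $(0,1)$ for large $N$, since $q-\eta$ is bounded away from
zero on $[0,u_0]$. Rung $N$ consists of $\htop$ and its two leaves, all labeled
$(\zeta_N,q_N)$. There $\pi$ chooses the payoff $1$. By construction, $Z$ is a luck
process and $Q$ is a $\pi$-martingale that changes only at opponent nodes.

\emph{Reaching the top.} We have
\[
 -\frac{\xi'}{d}=\frac{\rho^2}{1-\rho^2u}-\frac{\rho^2u}{D},\qquad
 -\frac{q'}{q-\eta}=\frac1{1-u}-\frac{\rho^2u}{D}.
\]
Taking logarithms of the continuation probabilities gives a Riemann sum, so as
$N\to\infty$,
\[
 P\to\exp\int_0^{u_0}\Bigl(\frac{\xi'}{d}+\frac{q'}{q-\eta}\Bigr)du
 =\frac{(1-u_0)(1-\rho^2u_0)}{D(u_0)}>(1-\rho^2)^2\beta.
\]

\emph{A comparison process.} Give index $j$ to the losing leaf of rung $j$. Every
other node has $Z=\zeta_j$ for some $j$; give it that index. On nodes of index $j$,
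put
\[
 \bW=\ell_{u_j}(Z),\qquad J=2\Lambda_{u_j}(Z).
\]
Let $A$ be the event that $\htop$ is reached. On $A$ we have $\bW=L$. At every leaf
of positive probability,
\begin{equation}
\label{eq:leaf}
 \bW-X=Q-2\cdot\mathbf 1_A,\qquad J=(X-\bW)^2-\kappa(X-Z)^2.
\end{equation}
The first identity uses \eqref{eq:q} at losing leaves and $q(0)=\eta(0)+2$ at the
top. The second uses the two equality cases of \eqref{eq:square}.

Neither $\bW$ nor $J$ changes at an opponent node. At the chance node of rung $j$,
both would keep their means exactly if the continuing child used $u_j$ in place of
$u_{j+1}$, since $\ell_{u_j}$ and $\Lambda_{u_j}$ are affine. The two discrepancies
are
\[
 \int_{u_{j+1}}^{u_j}(\zeta(r)-\zeta_{j+1})\,dr
 \qquad\text{and}\qquad
 2\int_{u_{j+1}}^{u_j}q(r)(\zeta(r)-\zeta_{j+1})\,dr,
\]
and each is $O(N^{-2})$. The product $Q\bW$ likewise keeps its mean at opponent nodes
and drifts by $O(N^{-2})$ at chance nodes. Summing over the rungs and using
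\eqref{eq:Lambda},
\begin{equation}
\label{eq:means}
\begin{gathered}
 \E_\pi\bW=1+\eta_0+O(N^{-1}),\qquad
 \E_\pi[Q\bW]=q_0\,\E_\pi\bW+O(N^{-1}),\\
 \E_\pi J=\eta_0^2-\kappa\xi_0^2+O(N^{-1}).
\end{gathered}
\end{equation}

\emph{The dual bound.} Let $W$ be any luck process, and put
$\delta=\E_\pi(W-\bW)$. By \eqref{eq:leaf}, almost surely,
\[
 (X-W)^2=\kappa(X-Z)^2+J+2(Q-2\cdot\mathbf 1_A)(W-\bW)+(W-\bW)^2.
\]
Take expectations. We have $\E_\pi(X-Z)^2\ge\sstar^2$ and
$\E_\pi(W-\bW)^2\ge\delta^2$. By \eqref{eq:orth} and \eqref{eq:means},
$\E_\pi[Q(W-\bW)]=q_0\delta+O(N^{-1})$, with an error that does not depend on $W$.
Since $2q_0\delta+\delta^2\ge-q_0^2$,
\[
 \E_\pi(X-W)^2\ge\kappa\sstar^2+4P(L-W(\htop))-q_0^2-\kappa\xi_0^2+\eta_0^2-O(N^{-1}).
\]
Integrating \eqref{eq:derivs} and \eqref{eq:q} over $[u_0,1]$, with
$D\ge1-\rho^2u\ge1-\rho^2$, gives $\xi_0\le\rho^2\beta^2$ and $q_0\le2\beta$. Hence
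$q_0^2+\kappa\xi_0^2\le(4+\rho^2)\beta^2$. For large $N$, the term $\eta_0^2>0$
absorbs the error. Finally, \eqref{eq:leaf} and \eqref{eq:means} give
$\mu_\pi=\E_\pi\bW-q_0+2P\ge1-2\beta>0$ for large $N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Decreasing $\gamma$ slightly if necessary, assume $\gamma<1$. Put
$\Delta=1+\gamma+L-R>0$ and
\[
 g=4(1-\rho^2)^2\beta\Delta-(4+\rho^2)\beta^2.
\]
Choose $\beta$ small enough that $g>0$. Let $\mu_{\rm lad}$ and $\sigma_{\rm lad}^2$
be the mean and minimum variance of the ladder in Lemma~\ref{lem:ladder}.

Both games below have perfect information. Each contains this ladder, with top node
$h^+$, and a copy with negated payoffs, with top node $h^-$. By Lemma~\ref{lem:rep},
an unbiased estimator has the form $Y'=X-W$ with $W$ a luck process. It takes the
values $1-W(h^-)$ and $-1-W(h^+)$. A range factor of at most $R$ therefore forces
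\begin{equation}
\label{eq:range}
 W(h^+)-W(h^-)\le2(R-1).
\end{equation}
Let $Y$ be the AIVAT estimator with the continuation values obtained by following
the strategy of Lemma~\ref{lem:ladder} in both ladders.

\paragraph{The case $\gamma=0$.}
A fair coin selects the ladder. The mean is zero and
$\Var\,Y=\sstar^2=\sigma_{\rm lad}^2$. Apply Lemma~\ref{lem:ladder} to $W$ on the
first ladder and to $-W$ on the second. Averaging and using \eqref{eq:range} gives
\begin{equation}
\label{eq:symmetric}
 \Var\,Y'=\E(X-W)^2\ge\kappa\sstar^2+g.
\end{equation}

\paragraph{The case $\gamma>0$.}
The opponent first selects a side. On side $+$, chance enters the ladder with
probability $\lambda=(1-\gamma)/(1+\mu_{\rm lad})\in(0,1)$ and otherwise pays $-1$.
Side $-$ is the negated copy. The opponent $\pi_\pm$ selects side $\pm$ and then
follows the ladder strategy. Then $\mu_{\pi_\pm}=\mp\gamma$ and
$\Var_{\pi_\pm}Y=\lambda\sigma_{\rm lad}^2$.

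By \eqref{eq:range}, either $W(h^+)\le R-1$ or $-W(h^-)\le R-1$. By symmetry, assume
the first. Apply Lemma~\ref{lem:ladder} to $W-\gamma$ on the ladder of side $+$:
\[
 \Var_{\pi_+}Y'=\E_{\pi_+}\bigl(X-(W-\gamma)\bigr)^2
 \ge\lambda(\kappa\sigma_{\rm lad}^2+g)>\kappa\,\Var_{\pi_+}Y.
\]
This completes the proof. \qed

\section{Proof of the Three Regimes}
\label{app:regimes}

The function $L(\rho)$ increases continuously from $1$ to $\infty$ on $(0,1)$. So for
$R>2$ the equation $L(\rho)=R-1$ has a unique solution, which is $\rho_R$.

\subsection{Upper bounds}

Choose any $\rho$ with $\Delta=1+L(\rho)-R\ge0$. Clip a minimum-variance estimator
with $\gamma=0$ and $m=\mu_\pi$. By Theorem~\ref{thm:upper}, $|W|\le L$,
$\E(X-W)^2\le\kappa\sigma^2$, and $\E|X-W|\le\sigma$.

Put $\theta=(R-1)/L\in[0,1]$, so that $1-\theta\le\Delta$. The estimator
$X-\theta(W-m)$ is unbiased and has range factor at most $R$. Writing
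$X-\theta W=\theta(X-W)+(1-\theta)X$ and expanding the square gives
\begin{equation}
\label{eq:Vupper}
 V(R,\sigma)\le\rho^{-2}\sigma^2+2\Delta\sigma+\Delta^2.
\end{equation}
For $R>2$, take $\rho=\rho_R$. For $R<2$, let $\sigma\to0$ and then $\rho\to0$. For
$R=2$, take $\rho^6=9\sigma^2/2$. Since $\Delta=\rho^2/3+O(\rho^4)$, the bound becomes
\[
 \tfrac29\rho^4+O(\rho^5)+\tfrac19\rho^4=(1+o(1))\,c_0\,\sigma^{4/3},
 \qquad c_0=(3/4)^{1/3}.
\]

\subsection{Lower bounds}

\paragraph{The case $R<2$.}
Chance flips a fair coin with sides $\pm$, and the opponent then chooses the payoff
$1$ or $-1$. Against the opponent who copies the coin, $\sstar=0$. By
Lemma~\ref{lem:rep}, an unbiased estimator subtracts $\pm w$ on the two sides, for
some $w$. Its range factor is $1+|w|$, so its variance is $(1-w)^2\ge(2-R)^2$.

\paragraph{The case $R>2$.}
Fix $\rho\in(\rho_R,1)$. In the game of \eqref{eq:symmetric}, the constrained variance
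exceeds $\rho^{-2}\sstar^2$. Here $\sstar>0$, since otherwise the upper bound would
make the constrained variance zero. For $\sigma<\sstar$, let chance start this game
with probability $\lambda=\sigma^2/\sstar^2$ and otherwise pay zero. The new minimum
variance is $\sigma^2$. By Lemma~\ref{lem:rep}, an unbiased estimator of the new game
restricts to an unbiased estimator of the old one plus a constant. Its variance is at
least $\lambda$ times the variance of that restriction. Hence
$V(R,\sigma)\ge\rho^{-2}\sigma^2$ for all small $\sigma$. Now let
$\rho\downarrow\rho_R$.

\paragraph{The case $R=2$.}
For small $\rho$, use the game of \eqref{eq:symmetric} with $\Delta=L-1$ and
$\beta=\Delta/2$. Then $g=(1+O(\rho^2))\rho^4/9$. Let $V_\rho$ be the constrained
variance of this game, and write its minimum variance as $y_\rho\rho^6$. As
$\rho\to0$, \eqref{eq:symmetric} reads
\begin{equation}
\label{eq:crit}
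 V_\rho\ge\rho^4\bigl(y_\rho+\tfrac19-o(1)\bigr).
\end{equation}
The raw payoff is admissible, so $V_\rho\le1$ and hence $y_\rho\rho^6\to0$. The upper
bound for $R=2$ therefore applies and gives
\[
 y_\rho+\tfrac19-o(1)\le(c_0+o(1))\,y_\rho^{2/3}.
\]
Thus $y_\rho$ is bounded. The AM--GM inequality gives
$y/2+y/2+1/9\ge c_0y^{2/3}$, with equality only at $y=2/9$. So $y_\rho\to2/9$, and
\eqref{eq:crit} yields $V_\rho\ge(1-o(1))\rho^4/3$.

Given $\lambda\in(0,1)$ and small $\sigma$, choose $\rho^6=9\lambda\sigma^2/2$. The
minimum variance is then at most $\sigma^2$, and
$V(2,\sigma)\ge(1-o(1))\lambda^{2/3}c_0\sigma^{4/3}$. Let $\lambda\uparrow1$. \qed

\section{Research Scope}

The results are theoretical, and the numbers in Section~\ref{sec:cert} are
evaluations of \eqref{eq:frontier}. The upper bounds hold in every finite game. The
lower bounds are worst-case statements proved on deep ladders, so a particular game
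such as Leduc may admit a better trade-off. They concern unbiased per-hand estimators
and do not bound the stopping time of an arbitrary sequential procedure. For $R\le2$
we determine $V(R,\sigma)$ only to leading order in $\sigma$.

\section{Future Work}

It remains to find the frontier when the opponent acts at most a fixed number of times
per hand, and to compute $V(R,\sigma)$ exactly at fixed $\sigma$. Replaying node-level
HUNL logs would show how often tangent clipping changes a hand, and how far its actual
variance cost falls below the worst case.

\end{document}
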